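\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\M}{\mathbb{M}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{\bf{Theorem}}
\newtheorem{definition}[theorem]{\bf{Definition}}
\newtheorem{proposition}[theorem]{\bf{Proposition}}
\newtheorem{corollary}[theorem]{\bf{Corollary}}

\begin{document}
\title{Data Processing for the Quantum Jensen-Tsallis $q$-Difference and the Dual Index $2-q$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Jensen-Tsallis $q$-difference was proposed as a nonextensive mutual information, but noise can increase it. This paper asks which channels never do so. For $0<q<1$, the classical channels with this property are exactly those that never decrease the Tsallis entropy $S_q$. This criterion is shown to fail for quantum channels, where a second index appears: for $1/2\le q<1$, it suffices that the channel never decrease $S_{2-q}$, and this is also necessary for extreme channels acting beside an idle ancilla. For every $0<q<1$, a channel from a matrix algebra to itself has the property if and only if it is unital. The quantum results follow from a data processing inequality with an explicit constant, which for $q<1$ is a power of the Schatten $(2-q)$-norm of the channel. For extreme channels with an ancilla, the best constant is found exactly when $1/2\le q\le2$, and within a factor $2(1-q)$ when $0<q<1/2$.
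\end{abstract}

\section{Introduction}

Processing an observation cannot increase the information that it carries about its source. For the Jensen-Shannon divergence (JSD) \cite{Lin}, which is a mutual information, this is the classical data processing inequality (DPI). For its quantum version, the Holevo quantity, the DPI follows from the monotonicity of relative entropy \cite{Lindblad,Uhlmann}, and is closely tied to the concavity of conditional entropy \cite{LR73}.

Martins, Aguiar, and Figueiredo \cite{MAF} extended the JSD to Tsallis entropies by raising the weights in Jensen's inequality to the power $q$. Their \emph{Jensen-Tsallis $q$-difference} (JTqD) is a mutual information in the sense of Furuichi \cite{Furuichi}. They proved that it is jointly convex for $q\in[0,1]$, using a notion of $q$-convexity and a criterion that involves the exponent $2-q$. Unlike the JSD, however, the JTqD does not obey the DPI under every channel.

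On matrices, most earlier work concerns the Jensen-Tsallis \emph{divergence}, which has ordinary weights, in the range $q\in[1,2]$. It is jointly convex there \cite{CT,Virosztek}, and its behavior under channels is considered in \cite{LW}. The result closest to ours is due to Pitrik and Virosztek \cite{PV} and Hansen \cite{HansenNote}: for $q\in[1,2]$, the function
\begin{equation}\label{eq:known}
X\mapsto k^{q-1}\tr X^q-\tr(\tr_1X)^q
\end{equation}
is convex on positive matrices, where $\tr_1$ traces out a factor of dimension $k$. Hansen also studied the convexity of $\sum_y\tr f(A_y)-\tr f(\sum_yA_y)$, in the course of characterizing the von Neumann entropy \cite{HansenFirst}.

Our aim is to find the channels under which the JTqD obeys the DPI, and to measure how far it can fail under the others. We obtain the following results.
\begin{itemize}
\item A DPI with an explicit constant $N_{2-q}(\Phi)$, for every quantum channel $\Phi$ and $q\in[1/2,2]$, $q\ne1$. For $q<1/2$ we prove it with an extra factor $2(1-q)$.
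\item A converse. For $q\in(0,2]$, $q\ne1$, no constant below $N_{2-q}(\Phi)$ works for an extreme channel with an idle ancilla. If moreover $1/2\le q<2$, then $N_{2-q}$ is, on all channels, the least valid constant that is continuous in the channel and unchanged by ancillas.
\item Criteria for the DPI itself when $0<q<1$. For classical channels the criterion is that $S_q$ never decrease. For extreme quantum channels with an ancilla, and $q\ge1/2$, it is that $S_{2-q}$ never decrease. For quantum channels with equal input and output dimensions it is unitality.
\item Concavity of the quantum Tsallis conditional entropy, for $0<q<1$, on the states that satisfy the reduction criterion.
\end{itemize}

The proofs rely on several established techniques: comparing quadratic forms through operator means \cite{Uhlmann,KA,Petz}, integrating a Hessian along a segment \cite{LesR}, and replacing an ensemble by its Gram matrix \cite{JS}. The last of these reverses the direction of the problem, because the Gram matrix of the input is a partial trace of that of the output.

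Section~\ref{sec:prelim} fixes notation and recalls the tools. Section~\ref{sec:dpi} formulates the problem and solves its classical case. Section~\ref{sec:gram} reduces the quantum case to an inequality between quadratic forms. The upper and lower bounds are proved in Section~\ref{sec:main}, and their consequences are drawn in Section~\ref{sec:cons}. Section~\ref{sec:concl} states what remains open.

\section{Entropies, Channels, and Means}\label{sec:prelim}

\subsection{The JTqD of Quantum States}

Let $\M_n$ denote the complex $n\times n$ matrices, with $\langle Z,H\rangle=\tr Z^*H$. A \emph{state} is a matrix $\rho\ge0$ of trace one. Throughout, $q>0$, $q\neq1$, and
\[
p:=2-q.
\]
The Tsallis entropy of a matrix $A\ge0$, not necessarily normalized, is $S_q(A):=\tr(A-A^q)/(q-1)$. It depends only on the nonzero eigenvalues, so $S_q(UU^*)=S_q(U^*U)$ for every rectangular $U$. The JTqD of states $\rho_1,\dots,\rho_m$, weighted by a probability vector $\pi$, is
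\[
T_q^\pi(\rho_1,\dots,\rho_m):=S_q\Big(\sum_y\pi_y\rho_y\Big)-\sum_y\pi_y^q\,S_q(\rho_y).
\]
For diagonal states this is the definition of \cite{MAF}. We also use the \emph{$q$-equivocation} of matrices $A_1,\dots,A_m\ge0$,
\[
F_q(A_1,\dots,A_m):=\sum_yS_q(A_y)-S_q\Big(\sum_yA_y\Big)
=\frac{\sum_y\tr A_y^q-\tr\big(\sum_yA_y\big)^q}{1-q}.
\]
It is homogeneous of degree $q$, and nonnegative by McCarthy's inequality \cite{McCarthy}. Substitution gives
\begin{equation}\label{eq:TF}
T_q^\pi(\rho_1,\dots,\rho_m)=S_q(\pi)-F_q(\pi_1\rho_1,\dots,\pi_m\rho_m).
\end{equation}
Thus $F_q$ is the gap in the bound $T_q^\pi\le S_q(\pi)$ of \cite{MAF}. Classically, it is the Tsallis conditional entropy of the label $y$ given the observation.

\subsection{Quantum Channels}

A \emph{channel} $\Phi:\M_n\to\M_{n'}$ is a map $\Phi(A)=\sum_{i=1}^kK_iAK_i^*$ whose \emph{Kraus operators} satisfy $\sum_iK_i^*K_i=I$. Its adjoint is written $\Phi^*$, and it is \emph{unital} if $\Phi(I)=I$. Adding an idle \emph{ancilla} means passing to $\Phi\otimes\id_d$, where $\id_d$ is the identity map of $\M_d$.

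A channel is \emph{extreme} if it is an extreme point of the convex set of channels $\M_n\to\M_{n'}$. By Choi's theorem \cite{Choi}, this holds if and only if the Kraus operators can be chosen so that the $k^2$ products $K_i^*K_j$ are linearly independent.

The Schwarz inequality of Lieb and Ruskai \cite{LR74} states that, if $A>0$ and $\Phi(A)>0$, then for every $W\in\M_n$,
\begin{equation}\label{eq:schwarz}
\Phi(W)^*\Phi(A)^{-1}\Phi(W)\le\Phi(W^*A^{-1}W).
\end{equation}

\subsection{Operator Means}

For $s>0$ and $\theta\in[0,1]$, let $P_{s,\theta}(a,b):=(\theta a^s+(1-\theta)b^s)^{1/s}$. Let $f(a,b)$ be either a geometric mean $a^\theta b^{1-\theta}$ or a power mean $P_{s,\theta}(a,b)$ with $s\le1$. Then $f(\cdot,1)$ is operator monotone, so $f$ defines an operator mean in the sense of Kubo and Ando \cite{KA}.

We use the monotonicity and the transformer inequality of these means in the following form. Let $(A,B)$ and $(A',B')$ be commuting pairs of positive semidefinite operators on two finite-dimensional Hilbert spaces, and let $\VV$ be a linear map from the first space to the second. Then
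\begin{equation}\label{eq:mean}
\VV^*A'\VV\le A,\quad \VV^*B'\VV\le B\quad\Longrightarrow\quad\VV^*f(A',B')\VV\le f(A,B).
\end{equation}
Our operators will be functions of the commuting multiplications $L_X:Z\mapsto XZ$ and $R_Y:Z\mapsto ZY$.

\section{Data Processing for the JTqD}\label{sec:dpi}

\subsection{Data Processing Constants}

\begin{definition}
A channel $\Phi$ \emph{obeys the $q$-DPI} if
\[
T_q^\pi(\Phi(\rho_1),\dots,\Phi(\rho_m))\le T_q^\pi(\rho_1,\dots,\rho_m)
\]
for all $m$, all weights, and all states. Its \emph{data processing constant} $c_q(\Phi)$ is the least $c\ge0$ such that
\begin{equation}\label{eq:cq}
F_q(A_1,\dots,A_m)\le c\,F_q(\Phi(A_1),\dots,\Phi(A_m))
\end{equation}
for all $m$ and all $A_y\ge0$; it is $\infty$ if there is no such $c$. We set $\hat c_q(\Phi):=\sup_dc_q(\Phi\otimes\id_d)$.
\end{definition}

By \eqref{eq:TF} and homogeneity, the $q$-DPI holds if and only if $c_q(\Phi)\le1$. It can also be stated in terms of the entropy gain $g(\rho)=S_q(\Phi(\rho))-S_q(\rho)$, as
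\[
g\Big(\sum_y\pi_y\rho_y\Big)\le\sum_y\pi_y^q\,g(\rho_y).
\]
This is the Jensen $q$-inequality of \cite{MAF}. Our question is therefore which channels have a $q$-convex entropy gain.

Taking $m=2$ and $A_1=A_2$ in \eqref{eq:cq} gives
\begin{equation}\label{eq:M}
c_q(\Phi)\ge M_q(\Phi):=\max_\rho\frac{\tr\rho^q}{\tr\Phi(\rho)^q},
\end{equation}
where $\rho$ ranges over states. For $q<1$, the $q$-DPI thus requires that $\Phi$ never decrease $S_q$. For $q>1$, it requires that pure states stay pure, so in that range the interest lies in the size of the constant.

\subsection{Classical Channels}

For classical channels and $q<1$, the bound \eqref{eq:M} is exact.

\begin{proposition}\label{prop:classical}
Let $0<q<1$, and let $W$ be a column-stochastic matrix acting on nonnegative vectors. The least constant in \eqref{eq:cq} is $M_q(W)=\max_v\sum_xv_x^q/\sum_z(Wv)_z^q$, where $v$ ranges over probability vectors. In particular, $W$ obeys the $q$-DPI if and only if it never decreases $S_q$.
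\end{proposition}
\begin{IEEEproof}
For $m\ge2$, let $f(a)=\sum_ya_y^q-(\sum_ya_y)^q$ on $\mathbb{R}_+^m$. As in \cite{MAF}, $f$ is concave, because its Hessian in the direction $h$ is
\[
-q(1-q)\Big[\sum_yh_y^2a_y^{-p}-\Big(\sum_yh_y\Big)^2\Big(\sum_ya_y\Big)^{-p}\Big],
\]
and the bracket is nonnegative by Cauchy-Schwarz and $\sum_ya_y^p\le(\sum_ya_y)^p$. The function $f^{1/q}$ is then quasiconcave, homogeneous of degree one, continuous, and positive on the open orthant. Hence it is superadditive.

Given nonnegative vectors $A_1,\dots,A_m$, let $v_x=f(A_{1x},\dots,A_{mx})^{1/q}$. Superadditivity yields
\[
\sum_zf\big((WA_1)_z,\dots,(WA_m)_z\big)\ge\sum_z(Wv)_z^q\ge\frac{1}{M_q(W)}\sum_xv_x^q.
\]
This is \eqref{eq:cq} with $c=M_q(W)$. Taking $m=2$ and $A_1=A_2$ shows that no smaller constant works.
\end{IEEEproof}

\subsection{The Constant of Dual Index}

For quantum channels, $M_q$ will be replaced by the following quantity.

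\begin{definition}
For a channel $\Phi$, let $\Omega(\rho):=[\tr\rho K_i^*K_j]_{i,j=1}^k$, and define
\[
N_p(\Phi):=
\begin{cases}
\max_\rho\ \tr\Phi(\rho)^p/\tr\rho^p, & 1<p\le2,\\[2pt]
\max_\rho\ \tr\Omega(\rho)^p, & 0\le p<1,
\end{cases}
\]
where $\rho$ ranges over states and $\tr\Omega^0$ means the rank.
\end{definition}

For $p>1$, $N_p(\Phi)$ is the $p$-th power of the norm of $\Phi$ between Schatten $p$-classes (see \cite{DJKR}), and $N_p(\Phi)\le1$ says that $\Phi$ never decreases $S_p$.

For $p<1$, $N_p(\Phi)$ measures the largest entropy that the environment can acquire. If $\psi\in\C^n\otimes\C^n$ purifies $\rho$, then $\Omega(\rho)$ is the Gram matrix of the vectors $(K_i\otimes I)\psi$, so it has the same nonzero eigenvalues as $(\Phi\otimes\id_n)(\psi\psi^*)$. Hence $N_p$ does not depend on the choice of Kraus operators, and it is continuous in $\Phi$ whenever $p>0$. The value $N_0(\Phi)$ is the minimal number of Kraus operators.

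\section{Hessians and Gram Pairs}\label{sec:gram}

\subsection{The Hessian of the Tsallis Entropy}

For $x,y>0$, let
\[
\kappa(x,y):=(q-1)\frac{x-y}{x^{q-1}-y^{q-1}},\qquad\kappa(x,x):=x^p.
\]
This kernel is positive and homogeneous of degree $p$. The elementary integral $\int_0^1P_{s,\theta}(x,y)^{1-s}d\theta=s(x-y)/(x^s-y^s)$ gives, for $0<q<1$ and $r:=1-q$,
\begin{align}
\kappa(x,y)&=\int_0^1(xy)^r\,P_{r,\theta}(x,y)^q\,d\theta\label{eq:k1}\\
&=\int_0^1P_{r/q,\theta}(xy^r,x^ry)\,d\theta,\label{eq:k2}
\end{align}
and, for $1<q\le2$,
\begin{equation}\label{eq:k3}
\kappa(x,y)=\int_0^1P_{q-1,\theta}(x,y)^p\,d\theta.
\end{equation}
For $q\le2$ these formulas extend $\kappa$ continuously to $x,y\ge0$. We write $\KK_X:=\kappa(L_X,R_X)$ for $X\ge0$; when $q>2$ this is used only for $X>0$.

We say that $H$ is \emph{supported on} $X$ if $H=\Pi H\Pi$, where $\Pi$ is the projection onto the range of $X$. For such an $H$, written in an eigenbasis of $X$ with eigenvalues $x_i$, let
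\[
\gamma_X(H):=\sum_{i,j:\ x_i,x_j>0}\frac{|H_{ij}|^2}{\kappa(x_i,x_j)}.
\]
If $H$ is Hermitian, the divided difference formula for the derivative of a matrix function \cite[Sec.~V.3]{Bhatia} gives
\begin{equation}\label{eq:hess}
\frac{d^2}{dt^2}S_q(X+tH)\Big|_{t=0}=-q\,\gamma_X(H).
\end{equation}
By Cauchy-Schwarz, every matrix $Z$ satisfies
\begin{equation}\label{eq:cs}
|\langle Z,H\rangle|^2\le\langle Z,\KK_XZ\rangle\,\gamma_X(H).
\end{equation}

\subsection{Gram Pairs}

Fix Kraus operators $K_1,\dots,K_k$ of $\Phi:\M_n\to\M_{n'}$.

\begin{definition}
For $nd\times l$ matrices $U$ and $V$, with $d$ and $l$ arbitrary, let
\[
G(U,V):=\big[U^*(K_i^*K_j\otimes I_d)V\big]_{i,j=1}^k\in\M_k\otimes\M_l.
\]
A \emph{Gram pair} of $\Phi$ is a pair $(X,X')=(U^*U,G(U,U))$.
\end{definition}

Let $J:Z\mapsto I_k\otimes Z$. Its adjoint is the partial trace $\tr_1$ over $\M_k$. Since $\sum_iK_i^*K_i=I$, we have $\tr_1G(U,V)=U^*V$, and in particular $X=\tr_1X'$. The next proposition reduces data processing to a comparison between the two members of a Gram pair.

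\begin{proposition}\label{prop:reduction}
Let $q\le2$, and suppose that every Gram pair of $\Phi$ satisfies
\begin{equation}\label{eq:key}
J^*\KK_{X'}J\le C\,\KK_X.
\end{equation}
Then, for every Gram pair and every Hermitian $H'$ supported on $X'$,
\begin{equation}\label{eq:gamma}
\gamma_X(\tr_1H')\le C\,\gamma_{X'}(H').
\end{equation}
Moreover, $\hat c_q(\Phi)\le C$.
\end{proposition}
\begin{IEEEproof}
Since $\pm H'\le\lambda X'$ for some $\lambda$, the matrix $H=\tr_1H'$ is supported on $X$. Let $Z$ be the solution of $\KK_XZ=H$ that is supported on $X$. Then $\gamma_X(H)=\langle Z,\KK_XZ\rangle=\langle JZ,H'\rangle$. By \eqref{eq:cs} and \eqref{eq:key},
\[
\gamma_X(H)^2\le\langle JZ,\KK_{X'}JZ\rangle\,\gamma_{X'}(H')\le C\,\gamma_X(H)\,\gamma_{X'}(H'),
\]
which proves \eqref{eq:gamma}.

Now let $A_1,\dots,A_m\ge0$ in $\M_{nd}$, and let $A_y'=(\Phi\otimes\id_d)(A_y)$. For $t\in[0,1]$, choose unit vectors $u_1,\dots,u_m\in\C^m$ whose pairwise inner products all equal $t$. Let $(X_t,X_t')$ be the Gram pair of the block row
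\[
U=\big[A_1^{1/2}\otimes u_1,\ \dots,\ A_m^{1/2}\otimes u_m\big].
\]
The $(y,z)$ block of $X_t$ is $(u_y^*u_z)A_y^{1/2}A_z^{1/2}$. After reordering indices, the $(y,z)$ block of $X_t'$ is $(u_y^*u_z)Q_y^*Q_z$, where
\[
Q_y=\big[(K_1\otimes I_d)A_y^{1/2},\ \dots,\ (K_k\otimes I_d)A_y^{1/2}\big],\qquad Q_yQ_y^*=A_y'.
\]
Thus $X_t=X_0+tH$ and $X_t'=X_0'+tH'$, with $H=\tr_1H'$. Also $S_q(X_0)=\sum_yS_q(A_y)$ and $S_q(X_1)=S_q(\sum_yA_y)$.

Because $0\le X_1\le mX_0$, the range of $X_t$ is constant for $t<1$, and $H$ is supported on these $X_t$. The derivative of $S_q(X_t)$ at $t=0$ vanishes, since $X_0$ is block diagonal and $H$ has zero diagonal blocks. The same statements hold for the primed matrices. Apply Taylor's formula with \eqref{eq:hess} on $[0,t_1]$, and let $t_1\uparrow1$. By monotone convergence,
\begin{align*}
F_q(A_1,\dots,A_m)&=q\int_0^1(1-t)\,\gamma_{X_t}(H)\,dt,\\
F_q(A_1',\dots,A_m')&=q\int_0^1(1-t)\,\gamma_{X_t'}(H')\,dt.
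\end{align*}
Inequality \eqref{eq:gamma} compares the two integrands.
\end{IEEEproof}

\subsection{A Weighted Schwarz Inequality}

To verify \eqref{eq:key} for $q<1$, we need a trace version of \eqref{eq:schwarz} with a fractional power. Its proof begins with a matrix form of Schur's test. Nonpositive powers are taken on the range.

\begin{proposition}\label{prop:schur}
Let $0<s\le1$ and $\Psi=\Phi\otimes\id_d$. If $A\ge0$ and the range of $W$ lies in that of $A$, then
\begin{equation}\label{eq:weighted}
\tr\Psi(W)^*\Psi(A)^{s-1}\Psi(W)\le N_{1+s}(\Phi)\,\tr W^*A^{s-1}W.
\end{equation}
\end{proposition}
\begin{IEEEproof}
After restricting the output space, we may assume $\Phi(I)>0$. Fix $C>N_{1+s}(\Phi)$. On the cone $X\ge0$, the function
\[
\tr\Phi(X)^{1+s}+(1+s)\tr X-C\tr X^{1+s}
\]
tends to $-\infty$ as $\|X\|\to\infty$, so it has a maximizer $\sigma_0$. Its derivative at $\sigma_0$ in every positive semidefinite direction is nonpositive, which means that $\Phi^*(\Phi(\sigma_0)^s)+I\le C\sigma_0^s$. In particular, $\sigma_0>0$. The positive definite matrices $\sigma=\sigma_0\otimes I_d$ and $\tau=\Psi(\sigma)$ therefore satisfy
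\begin{equation}\label{eq:test}
\Psi^*(\tau^s)\le C\sigma^s.
\end{equation}

For $A>0$, call $(\alpha,\beta)\in\mathbb{R}^2$ \emph{admissible for $A$} if, for all $W$,
\[
\tr\Psi(W)^*\Psi(A)^\alpha\Psi(W)\tau^\beta\le C\tr W^*A^\alpha W\sigma^\beta.
\]
Equivalently, $\Psi^*L_{\Psi(A)}^\alpha R_\tau^\beta\Psi\le CL_A^\alpha R_\sigma^\beta$. By \eqref{eq:mean} for geometric means, the pairs admissible for $A$ form a convex set.

By \eqref{eq:schwarz} and \eqref{eq:test}, the pair $(-1,s)$ is admissible for every $A$. When $A=\sigma$, replacing $W$ by $W^*$ exchanges $\alpha$ and $\beta$, so $(s,-1)$ is admissible for $\sigma$. Hence so is
\[
(0,s-1)=\tfrac{s}{1+s}\,(-1,s)+\tfrac{1}{1+s}\,(s,-1).
\]
The inequality for this pair does not involve $A$, so the pair is admissible for every $A$. Consequently, so is
\[
(s-1,0)=(1-s)\,(-1,s)+s\,(0,s-1).
\]
Letting $C\downarrow N_{1+s}(\Phi)$ proves \eqref{eq:weighted} for $A>0$.

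For singular $A$, apply this to $A+\varepsilon I$ and use
\[
\Psi(A+\varepsilon I)^{s-1}\ge\big(\Psi(A)+\varepsilon\|\Psi(I)\|I\big)^{s-1}.
\]
The ranges of $W$ and $\Psi(W)$ lie in those of $A$ and $\Psi(A)$, respectively, so \eqref{eq:weighted} follows as $\varepsilon\downarrow0$.
\end{IEEEproof}

With $W=A$, the proof shows that any $\sigma>0$ satisfying \eqref{eq:test} certifies $N_{1+s}(\Psi)\le C$. Such certificates can be tensored, and product inputs give the opposite bound. This recovers the known identity $N_p(\Phi_1\otimes\Phi_2)=N_p(\Phi_1)N_p(\Phi_2)$ for $1<p\le2$ \cite{DJKR}. In particular,
\begin{equation}\label{eq:stable}
N_p(\Phi\otimes\id_d)=N_p(\Phi).
\end{equation}
Equality \eqref{eq:stable} also holds for $0\le p<1$, since an ancilla does not change the set of matrices $\Omega(\rho)$.

\section{The Quantum Data Processing Constant}\label{sec:main}

\subsection{Upper Bounds}

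\begin{proposition}\label{prop:upper}
Every channel $\Phi$ satisfies
\begin{align}
\hat c_q(\Phi)&\le N_{2-q}(\Phi), && q\in[1/2,1)\cup(1,2],\label{eq:ua}\\
\hat c_q(\Phi)&\le2(1-q)\,N_{2-q}(\Phi), && q\in(0,1/2),\label{eq:ub}\\
\hat c_q(\Phi)&\le N_2(\Phi)^{1-q}\le\|\Phi(I)\|^{1-q}, && q\in(0,1).\label{eq:uc}
\end{align}
\end{proposition}
\begin{IEEEproof}
In each case we verify \eqref{eq:key} for a Gram pair $(X,X')=(U^*U,G(U,U))$ and apply Proposition~\ref{prop:reduction}.

\emph{The case $q<1$.} Let $r=1-q$ and $\Psi=\Phi\otimes\id_d$. Given $Z\in\M_l$, set
\[
A=UU^*,\qquad W=UZU^*,\qquad Q=\big[(K_1\otimes I_d)U,\ \dots,\ (K_k\otimes I_d)U\big].
\]
Then $Q^*Q=X'$, $QQ^*=\Psi(A)$, and $Q(JZ)Q^*=\Psi(W)$. For $0<s\le1$ we have $(Q^*Q)^s=Q^*(QQ^*)^{s-1}Q$, and likewise for $U$. Hence
\begin{align*}
\langle JZ,L_{X'}^sR_{X'}JZ\rangle&=\tr\Psi(W)^*\Psi(A)^{s-1}\Psi(W),\\
\langle Z,L_X^sR_XZ\rangle&=\tr W^*A^{s-1}W.
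\end{align*}
Proposition~\ref{prop:schur} gives the first inequality below, and replacing $Z$ by $Z^*$ gives the second:
\begin{equation}\label{eq:two}
J^*L_{X'}^sR_{X'}J\le N_{1+s}(\Phi)\,L_X^sR_X,\qquad
J^*L_{X'}R_{X'}^sJ\le N_{1+s}(\Phi)\,L_XR_X^s.
\end{equation}

If $q\ge1/2$, then $r/q\le1$, so $P_{r/q,\theta}$ is an operator mean. Apply \eqref{eq:mean} to \eqref{eq:two} with $s=r$, and integrate over $\theta$ using \eqref{eq:k2}. Since $1+r=p$, this gives \eqref{eq:key} with $C=N_p(\Phi)$.

If $q<1/2$, write $x/y=e^{2t}$. Then
\[
\frac{r\,(x^ry+xy^r)}{\kappa(x,y)}=\frac{(x^q+y^q)(x^r-y^r)}{x-y}=1+\frac{\sinh((1-2q)t)}{\sinh t}\in[1,2r].
\]
Thus $\frac12(x^ry+xy^r)\le\kappa(x,y)\le r(x^ry+xy^r)$. Adding the two inequalities \eqref{eq:two} with $s=r$ gives \eqref{eq:key} with $C=2rN_p(\Phi)$.

For \eqref{eq:uc}, note that $\tr_1X'=X$ implies $J^*L_{X'}J=L_X$ and $J^*R_{X'}J=R_X$. By \eqref{eq:mean},
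\[
J^*P_{r,\theta}(L_{X'},R_{X'})J\le P_{r,\theta}(L_X,R_X).
\]
Take the geometric mean of this inequality, with weight $q$, and of \eqref{eq:two} for $s=1$, with weight $r$. Integrating by \eqref{eq:k1} gives \eqref{eq:key} with $C=N_2(\Phi)^r$. Finally, the trace of \eqref{eq:schwarz} with $A=I$, on the range of $\Phi(I)$, gives $N_2(\Phi)\le\|\Phi(I)\|$.

\emph{The case $1<q<2$.} Suppose that $(L,R)$ and $(L',R')$ are commuting positive semidefinite pairs with $\VV^*L'\VV\le CL$, $\VV^*R'\VV\le CR$, and $\VV^*\VV\le CI$. Apply \eqref{eq:mean} first with $P_{q-1,\theta}$, and then with the geometric mean of the result and the identity. By \eqref{eq:k3},
\begin{equation}\label{eq:three}
\VV^*\kappa(L',R')\VV\le C\,\kappa(L,R).
\end{equation}
Let $Y_1,\dots,Y_k$ be the diagonal blocks of $X'$. The isometry that sends $(Z_1,\dots,Z_k)$ to the corresponding block diagonal matrix compresses $L_{X'}$ to $\bigoplus_iL_{Y_i}$ and $R_{X'}$ to $\bigoplus_iR_{Y_i}$. Evaluating \eqref{eq:three}, with $C=1$, at $(Z,\dots,Z)$ gives
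\begin{equation}\label{eq:pinch}
J^*\KK_{X'}J\le\sum_i\KK_{Y_i}.
\end{equation}

Fix $\varepsilon>0$, and let $\rho_0$ maximize $\tr(\Omega(\rho)+\varepsilon I)^p$ over states. Put $\omega=\Omega(\rho_0)+\varepsilon I$ and $C=\tr\omega^p$. A unitary change of Kraus operators conjugates $\Omega$ by a unitary, so we may assume from the start that $\omega=\mathrm{diag}(\omega_1,\dots,\omega_k)$. First-order optimality gives, for every state $\rho$,
\[
\tr\omega^{p-1}\Omega(\rho)\le\tr\omega^{p-1}\Omega(\rho_0)\le C.
\]
This says that $\sum_i\omega_i^{p-1}K_i^*K_i\le CI$, and therefore $\sum_i\omega_i^{p-1}Y_i\le CX$. So \eqref{eq:three} applies to $\VV Z=(\omega_i^{p/2}Z)_{i=1}^k$, with $L'=\bigoplus_iL_{Y_i/\omega_i}$, $R'=\bigoplus_iR_{Y_i/\omega_i}$, $L=L_X$, and $R=R_X$. By the homogeneity of $\kappa$, it yields
\[
\sum_i\KK_{Y_i}=\sum_i\omega_i^p\,\KK_{Y_i/\omega_i}\le C\,\KK_X.
\]
Together with \eqref{eq:pinch}, this is \eqref{eq:key}. Hence $\hat c_q(\Phi)\le C$, and $C\to N_p(\Phi)$ as $\varepsilon\downarrow0$.

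\emph{The case $q=2$.} Here $\kappa=1$ and $J^*J=kI$, and we may take $k=N_0(\Phi)$.
\end{IEEEproof}

For $1<q<2$, the convexity of \eqref{eq:known} amounts to \eqref{eq:gamma} with $C=k^{q-1}$. The constant $N_{2-q}(\Phi)$ is strictly smaller unless $\Omega(\rho)=I/k$ for some state $\rho$.

\subsection{Extreme Channels}

We now show that the index $2-q$ is forced. Two equally likely states suffice.

\begin{proposition}\label{prop:lower}
Let $\Phi:\M_n\to\M_{n'}$ be extreme. For $q\in(0,1)\cup(1,2]$,
\[
c_q(\Phi\otimes\id_{2n^2})\ge N_{2-q}(\Phi).
\]
For $q>2$, the left side is at least $N_0(\Phi)$. In particular,
\[
\hat c_q(\Phi)=N_{2-q}(\Phi)\qquad\text{for } q\in[1/2,1)\cup(1,2].
\]
\end{proposition}
\begin{IEEEproof}
Choose Kraus operators with linearly independent products $K_i^*K_j$, so that $k=N_0(\Phi)$. Let $l\le n$ and $d=nl$. Let $U=\sum_aU_a\otimes e_a$, where $e_1,\dots,e_d$ is the standard basis of $\C^d$ and $U_1,\dots,U_d$ is a basis of the $n\times l$ matrices. Let $(X,X')$ be the Gram pair of $U$.

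We first show that $V\mapsto G(U,V)$ maps onto $\M_k\otimes\M_l$. If $[Z_{ij}]$ is orthogonal to its range, then $\sum_{i,j}Z_{ij}^*U_a^*K_i^*K_j=0$ for each $a$. As the $U_a$ form a basis, we may replace $U_a^*$ by $vw^*$, for any $v\in\C^l$ and $w\in\C^n$. It follows that $\sum_{i,j}(u^*Z_{ij}^*v)K_i^*K_j=0$ for all $u,v\in\C^l$. By independence, every $Z_{ij}$ vanishes.

Surjectivity implies $X'>0$, because $X'\xi=0$ would give $\xi^*G(U,V)=0$ for all $V$. Hence also $X>0$.

Now choose $V$ with $G(U,V)=H':=(X')^p$, and let $H=\tr_1H'$. Doubling the ancilla, define
\[
B_1=\begin{bmatrix}U\\ \varepsilon V/2\end{bmatrix},\qquad
B_2=\begin{bmatrix}\varepsilon V/2\\ U\end{bmatrix},\qquad
A_y=B_yB_y^*,\qquad A_y'=(\Phi\otimes\id_{2d})(A_y).
\]
Then $G(B_1,B_2)=\varepsilon H'$, and $G(B_1,B_1)=G(B_2,B_2)=:X_\varepsilon'=X'+O(\varepsilon^2)$. Each $A_y'$ has the nonzero eigenvalues of $X_\varepsilon'$. The sum $A_1'+A_2'$ has those of the block matrix $[G(B_y,B_z)]_{y,z}$, which is unitarily equivalent to $(X_\varepsilon'+\varepsilon H')\oplus(X_\varepsilon'-\varepsilon H')$. By \eqref{eq:hess},
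\begin{align*}
F_q(A_1',A_2')&=2S_q(X_\varepsilon')-S_q(X_\varepsilon'+\varepsilon H')-S_q(X_\varepsilon'-\varepsilon H')\\
&=q\varepsilon^2\gamma_{X'}(H')+o(\varepsilon^2).
\end{align*}
Since $B_y^*B_z=\tr_1G(B_y,B_z)$, the same computation gives $F_q(A_1,A_2)=q\varepsilon^2\gamma_X(H)+o(\varepsilon^2)$.

From $\kappa(x,x)=x^p$, and from \eqref{eq:cs} with $Z=I$, we obtain
\begin{equation}\label{eq:direction}
\gamma_{X'}(H')=\tr(X')^p,\qquad\gamma_X(H)\ge\frac{(\tr(X')^p)^2}{\tr X^p}.
\end{equation}
Enlarging the ancilla cannot decrease $c_q$, and $2d\le2n^2$. Therefore
\begin{equation}\label{eq:ratio}
c_q(\Phi\otimes\id_{2n^2})\ge\frac{\tr(X')^p}{\tr X^p}.
\end{equation}

For $q<1$, take $l=n$ and a state $\rho$, and let $(U_1,\dots,U_d)$ tend to $(\rho^{1/2},0,\dots,0)$ through bases. The right side of \eqref{eq:ratio} tends to $\tr\Phi(\rho)^p/\tr\rho^p$.

For $q>1$, take $l=1$, and let the $U_a$ be the columns of $\rho^{1/2}$, for a state $\rho>0$. Then $X=1$ and $X'=\Omega(\rho)$. If $q<2$, the supremum of \eqref{eq:ratio} over $\rho$ is $N_p(\Phi)$. If $q\ge2$, then $p\le0$ and the $k$ eigenvalues of $X'$ lie in $(0,1]$, so $\tr(X')^p\ge k$.

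The last assertion follows from \eqref{eq:ua}.
\end{IEEEproof}

\subsection{Arbitrary Channels}

For a channel that is not extreme, $\hat c_q$ may be smaller than $N_{2-q}$. For example, if $\omega$ is a state, then $A\mapsto A\otimes\omega$ has $\hat c_q=1/\tr\omega^q$ and $N_p=\tr\omega^p$. Such an improvement does not survive small perturbations once an ancilla is present. The reason is the following known density property (see \cite{Ruskai}), whose short proof we include.

\begin{proposition}\label{prop:dense}
If $\Phi$ is written with $k$ Kraus operators, some possibly zero, then $\Phi\otimes\id_k$ is a limit of extreme channels $\Psi$ with $N_0(\Psi)=k$.
\end{proposition}
\begin{IEEEproof}
Take orthonormal vectors $v_1,\dots,v_k$ in the input space of $\Phi\otimes\id_k$ and a unit vector $w$ in its output space. For real $\varepsilon$, let $E_i=K_i\otimes I_k+\varepsilon wv_i^*$. The Gram determinant of the $k^2$ matrices $E_i^*E_j$ is a polynomial in $\varepsilon$. Its leading coefficient is the Gram determinant of the $v_iv_j^*$, which equals $1$. So these products are independent for all small $\varepsilon\ne0$.

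Let $D=\sum_iE_i^*E_i$, which tends to $I$ as $\varepsilon\to0$. The operators $E_iD^{-1/2}$ still have independent products, and they define channels converging to $\Phi\otimes\id_k$.
\end{IEEEproof}

\begin{corollary}\label{cor:least}
Suppose that $c$ assigns to each channel a finite number $c(\Phi)\ge c_q(\Phi)$, that $c(\Phi\otimes\id_d)=c(\Phi)$ for all $d$, and that $c$ is continuous for each choice of input and output dimensions. Then $q<2$, and $c(\Phi)\ge N_{2-q}(\Phi)$ for every $\Phi$. For $q\in[1/2,1)\cup(1,2)$, $N_{2-q}$ is the least such function.
\end{corollary}
\begin{IEEEproof}
The first two assumptions give $c\ge\hat c_q$. Let $\Psi\to\Phi\otimes\id_k$ as in Proposition~\ref{prop:dense}, so that $c(\Phi)=\lim c(\Psi)$. If $q\ge2$, Proposition~\ref{prop:lower} gives $c(\Phi)\ge k$ for arbitrarily large $k$, which is impossible. If $q<2$, it gives $c(\Phi)\ge\lim N_p(\Psi)=N_p(\Phi)$, by continuity and \eqref{eq:stable}. In the last range stated, $N_p$ itself satisfies the three assumptions, by \eqref{eq:ua} and \eqref{eq:stable}.
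\end{IEEEproof}

\section{Consequences for $0<q<1$}\label{sec:cons}

\subsection{Criteria for the $q$-DPI}

The first criterion covers the whole range $0<q<1$ and needs neither extremality nor an ancilla.

\begin{corollary}\label{cor:unital}
Let $0<q<1$. Every channel with $\Phi(I)\le I$ obeys the $q$-DPI. A channel $\Phi:\M_n\to\M_n$ obeys the $q$-DPI if and only if it is unital.
\end{corollary}
\begin{IEEEproof}
Sufficiency follows from \eqref{eq:uc}. Conversely, the $q$-DPI and \eqref{eq:M} give $\tr\Phi(I)^q\ge n$. Since $\Phi(I)\in\M_n$ has trace $n$, the strict concavity of $x^q$ forces $\Phi(I)=I$.
\end{IEEEproof}

For $m=2$, this says that a unital channel cannot decrease the defect in McCarthy's inequality:
\[
\tr A^q+\tr B^q-\tr(A+B)^q\le\tr\Phi(A)^q+\tr\Phi(B)^q-\tr\Phi(A+B)^q.
\]
The usual route to such a statement, through joint convexity and unitary invariance, reaches only channels built from mixtures of unitaries and maximally mixed ancillas. Already on $\M_3$ there are unital channels outside that class \cite{LS,HM}.

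When the dimensions are unrestricted, the criterion involves the dual index.

\begin{corollary}\label{cor:dual}
Let $\Phi$ be an extreme channel.
\begin{itemize}
\item[(i)] For $1/2\le q<1$, all the channels $\Phi\otimes\id_d$ obey the $q$-DPI if and only if $\Phi$ never decreases $S_{2-q}$.
\item[(ii)] All the channels $\Phi\otimes\id_d$ obey the $q$-DPI for every $q\in(0,1)$ if and only if $\Phi$ never decreases $S_2$.
\item[(iii)] For every $q\in(0,1)$, $\lim_{\nu\to\infty}\hat c_q(\Phi^{\otimes\nu})^{1/\nu}=N_{2-q}(\Phi)$.
\end{itemize}
The ``if'' parts of (i) and (ii) hold for every channel.
\end{corollary}
\begin{IEEEproof}
Part (i) follows from \eqref{eq:ua} and Proposition~\ref{prop:lower}. In (ii), sufficiency follows from \eqref{eq:uc}. For necessity, Proposition~\ref{prop:lower} gives $\tr\Phi(\rho)^p\le\tr\rho^p$ for all $p\in(1,2)$, and we let $p\uparrow2$.

For (iii), tensor powers of $\Phi$ are extreme by Choi's criterion, and $N_p$ is multiplicative. Propositions~\ref{prop:upper} and~\ref{prop:lower} then give $N_p(\Phi)^\nu\le\hat c_q(\Phi^{\otimes\nu})\le2N_p(\Phi)^\nu$.
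\end{IEEEproof}

The next corollary shows that Proposition~\ref{prop:classical} does not extend to quantum channels.

\begin{corollary}\label{cor:fail}
For each $q\in(0,1)$, there is a quantum channel that strictly increases the entropy $S_q$ of every state and violates the $q$-DPI.
\end{corollary}
\begin{IEEEproof}
Let $\omega>0$ be a state in $\M_3$ with von Neumann entropy $\ln2$. Its spectrum is not uniform, so its R\'enyi entropy is strictly decreasing in the order. Hence $\tr\omega^q>2^{1-q}$ and $\tr\omega^p>2^{1-p}$.

Define $\Phi:\M_2\to\M_3$ by $\Phi(A)=(\tr A)\,\omega$; it has six Kraus operators. The input $I/2$ shows that $N_p(\Phi)>1$. For a state $\rho\in\M_2\otimes\M_d$, averaging over unitaries on the first factor and using concavity gives $\tr\rho^q\le2^{1-q}\tr(\tr_1\rho)^q$. Thus, for every $d$,
\[
M_q(\Phi\otimes\id_d)\le2^{1-q}/\tr\omega^q<1.
\]

By Proposition~\ref{prop:dense} and continuity, some extreme $\Psi$ near $\Phi\otimes\id_6$ satisfies both $N_p(\Psi)>1$ and $M_q(\Psi\otimes\id_{288})<1$. The second inequality says that $\Psi\otimes\id_{288}$ strictly increases $S_q$. Since $288=2\cdot12^2$, Proposition~\ref{prop:lower} gives $c_q(\Psi\otimes\id_{288})>1$.
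\end{IEEEproof}

\subsection{Concavity of the Conditional Entropy}

A matrix $X'\ge0$ in $\M_k\otimes\M_l$ satisfies the \emph{reduction criterion} if $X'\le I_k\otimes\tr_1X'$. These matrices form a convex cone, which contains all separable states and all states with positive partial transpose \cite{HH}. On this cone, the concavity theorem of Lieb and Ruskai \cite{LR73} has a nonextensive counterpart with no dimensional factor.

\begin{corollary}
For $0<q<1$, the function $X'\mapsto S_q(X')-S_q(\tr_1X')$ is concave on the matrices satisfying the reduction criterion. If $k,l\ge2$, it is not concave on the whole positive semidefinite cone.
\end{corollary}
\begin{IEEEproof}
Adding $\varepsilon I$ preserves the criterion, so by continuity it suffices to treat $X'>0$. Let $X=\tr_1X'$ and
\[
\Gamma=(I\otimes X^{-1/2})\,X'\,(I\otimes X^{-1/2})\le I.
\]
Split $\Gamma^{1/2}=[K_1,\dots,K_k]$ into block columns. Then $\sum_iK_i^*K_i=\tr_1\Gamma=I$ and $\sum_iK_iK_i^*=\Gamma$. So the $K_i$ define a channel with $\Phi(I)\le I$, and $(X,X')$ is its Gram pair for $U=X^{1/2}$. The proof of \eqref{eq:uc} gives \eqref{eq:key}, and hence \eqref{eq:gamma}, with $C=1$. By \eqref{eq:hess}, the Hessian of the function at $X'$ is nonpositive.

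For the second claim, take $X'>0$ close to an entangled pure state, so that $\tr(X')^p>\tr X^p$. The computation \eqref{eq:direction} shows that the second derivative in the direction $(X')^p$ is positive.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

For $0<q<1$, data processing for the JTqD is decided by the entropy $S_q$ for classical channels, and by unitality for quantum channels from a matrix algebra to itself. For extreme quantum channels with an ancilla, the best constant is $N_{2-q}$ when $1/2\le q\le2$, $q\neq1$.

Two questions are not settled here. For extreme channels and $0<q<1/2$, we have shown that $N_{2-q}\le\hat c_q\le2(1-q)N_{2-q}$, but we do not know whether the lower bound is exact; the power mean in \eqref{eq:k2} is no longer an operator mean in that range. For quantum channels that are not extreme, we have no general formula for $\hat c_q$ itself, only the bounds of Section~\ref{sec:main} and \eqref{eq:M}.

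\begin{thebibliography}{99}
\bibitem{Lin} J. Lin, ``Divergence measures based on the Shannon entropy,'' \emph{IEEE Trans. Inf. Theory}, vol. 37, 1991.
\bibitem{Lindblad} G. Lindblad, ``Completely positive maps and entropy inequalities,'' \emph{Commun. Math. Phys.}, vol. 40, 1975.
\bibitem{Uhlmann} A. Uhlmann, ``Relative entropy and the Wigner-Yanase-Dyson-Lieb concavity in an interpolation theory,'' \emph{Commun. Math. Phys.}, vol. 54, 1977.
\bibitem{LR73} E. H. Lieb and M. B. Ruskai, ``Proof of the strong subadditivity of quantum-mechanical entropy,'' \emph{J. Math. Phys.}, vol. 14, 1973.
\bibitem{MAF} A. F. T. Martins, P. M. Q. Aguiar, and M. A. T. Figueiredo, ``Nonextensive generalizations of the Jensen-Shannon divergence,'' arXiv:0804.1653, 2008.
\bibitem{Furuichi} S. Furuichi, ``Information theoretical properties of Tsallis entropies,'' \emph{J. Math. Phys.}, vol. 47, 2006.
\bibitem{CT} R. Y. Chen and J. A. Tropp, ``Subadditivity of matrix $\varphi$-entropy and concentration of random matrices,'' \emph{Electron. J. Probab.}, vol. 19, 2014.
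\bibitem{Virosztek} D. Virosztek, ``Jointly convex quantum Jensen divergences,'' arXiv:1712.05324, 2017.
\bibitem{LW} Y. Liu and Q. Wang, ``On estimating the trace of quantum state powers,'' arXiv:2410.13559, 2024.
\bibitem{PV} J. Pitrik and D. Virosztek, ``On the joint convexity of the Bregman divergence of matrices,'' \emph{Lett. Math. Phys.}, vol. 105, 2015.
\bibitem{HansenNote} F. Hansen, ``A note on quantum entropy,'' arXiv:1511.09189, 2015.
\bibitem{HansenFirst} F. Hansen, ``Quantum entropy derived from first principles,'' arXiv:1604.05093, 2016.
\bibitem{KA} F. Kubo and T. Ando, ``Means of positive linear operators,'' \emph{Math. Ann.}, vol. 246, 1980.
\bibitem{Petz} D. Petz, ``Monotone metrics on matrix spaces,'' \emph{Linear Algebra Appl.}, vol. 244, 1996.
\bibitem{LesR} A. Lesniewski and M. B. Ruskai, ``Monotone Riemannian metrics and relative entropy on noncommutative probability spaces,'' \emph{J. Math. Phys.}, vol. 40, 1999.
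\bibitem{JS} R. Jozsa and J. Schlienz, ``Distinguishability of states and von Neumann entropy,'' \emph{Phys. Rev. A}, vol. 62, 2000.
\bibitem{McCarthy} C. A. McCarthy, ``$c_p$,'' \emph{Israel J. Math.}, vol. 5, 1967.
\bibitem{Choi} M.-D. Choi, ``Completely positive linear maps on complex matrices,'' \emph{Linear Algebra Appl.}, vol. 10, 1975.
\bibitem{LR74} E. H. Lieb and M. B. Ruskai, ``Some operator inequalities of the Schwarz type,'' \emph{Adv. Math.}, vol. 12, 1974.
\bibitem{DJKR} I. Devetak, M. Junge, C. King, and M. B. Ruskai, ``Multiplicativity of completely bounded $p$-norms implies a new additivity result,'' \emph{Commun. Math. Phys.}, vol. 266, 2006.
\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{Ruskai} M. B. Ruskai, ``Some open problems in quantum information theory,'' arXiv:0708.1902, 2007.
\bibitem{LS} L. J. Landau and R. F. Streater, ``On Birkhoff's theorem for doubly stochastic completely positive maps of matrix algebras,'' \emph{Linear Algebra Appl.}, vol. 193, 1993.
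\bibitem{HM} U. Haagerup and M. Musat, ``Factorization and dilation problems for completely positive maps on von Neumann algebras,'' \emph{Commun. Math. Phys.}, vol. 303, 2011.
\bibitem{HH} M. Horodecki and P. Horodecki, ``Reduction criterion of separability and limits for a class of distillation protocols,'' \emph{Phys. Rev. A}, vol. 59, 1999.
\end{thebibliography}

\end{document}
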